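# Realizability Suffices for Kernel-Based Average Reward Reinforcement Learning: A Polynomial-Time Algorithm with Nearly Square-Root Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for kernel-based reinforcement learning (RL) usually place the transition model, or a whole family of value functions, in a reproducing kernel Hilbert space (RKHS). Kernel bandits need only one function to lie in the RKHS. We show that, for smooth kernels, one function is also enough in the infinite horizon average reward setting. We assume that the optimal state-action value function has bounded RKHS norm and place no further condition on the transitions. For the squared exponential kernel and every $\kappa>0$, we give an algorithm that learns from a single trajectory, runs in time polynomial in $T$, and has regret $\tilde O(T^{1/2+\kappa})$. The exponent $1/2$ cannot be lowered. For smoothness $\nu$ in dimension $d$, the exponent is $1/2+O(d^2/\nu)$.

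## 1 Introduction

Many control problems run without episodes or resets, and their natural objective is the long-run average reward. When the state space is continuous, the learner must generalize across states. Kernels are a standard way to do so with guarantees.

Vakili and Olkhovskaya (2024) gave the first no-regret kernel-based algorithm for this setting. It runs in polynomial time and has regret $\tilde O(T^{3/4})$ for the squared exponential (SE) kernel. Their analysis assumes that the transition probabilities lie in an RKHS. It also assumes *optimistic closure*: all optimistic value functions lie in a bounded ball of a second RKHS. They explain that such conditions are adopted because *realizability*, which concerns only the optimal value function, is considered inadequate beyond bandits.

That view has strong support. With general linear features, realizability alone can require exponentially many samples (Weisz et al., 2021). Even when few samples suffice, the problem can be computationally hard (Kane et al., 2022). The features of a kernel, however, are smooth functions of a state of fixed dimension. We prove that this removes both obstacles.

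### 1.1 Contributions

We propose an algorithm called Cut-And-Bet (CAB-RL). If the optimal state-action value function $q^\star$ has smoothness $\nu$ on $[0,1]^d$, its regret is
$$\tilde O\big(T^{\frac12+\frac{d(6d+22)}{\nu}}\big),$$
and its running time is polynomial in $T$ (Theorem 3). For the SE kernel this gives $\tilde O(T^{1/2+\kappa})$ for every $\kappa>0$. The transitions may be stochastic, discontinuous or singular, and they need not mix.

The proof rests on two results.

- **A geometric bound (Theorem 1).** Reflect a perturbed estimate through a candidate value function, subtract an arbitrary function, and take a maximizer. A single measure of small mass covers these maximizers for all candidates at once. The exponent in its mass depends on the state dimension, not on the number of features.
- **A replacement for confidence intervals (Theorem 2).** The candidates consistent with the data form a nonconvex set, which we never search. We maintain a guess at the second moments of the true candidate. In polynomial time, we find either a policy whose failure would refute the guess, or an inequality that refutes it without data.

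### 1.2 Related Work

In the average reward setting, Wei et al. (2021) and Hong and Tewari (2025) study linear Markov decision processes (MDPs). The latter obtain $\tilde O(\sqrt T)$ regret efficiently. Episodic kernel-based and smooth MDPs are treated by Yang et al. (2020), Maran et al. (2024), and Hu and Simchi-Levi (2026), who determine the minimax rate for Sobolev transition densities. All these works require Bellman backups to be regular.

Under realizability, positive results use deterministic dynamics (Wen and Van Roy, 2013) or linearity of both $q^\star$ and $v^\star$ (Du et al., 2021). The second condition does not follow from ours, because a maximum of smooth functions has kinks. Weisz et al. (2022) give further upper and lower bounds with a simulator. Discretization needs only a Lipschitz or nearly piecewise constant value function (Sinclair et al., 2019; Dong et al., 2022). It does not benefit from higher smoothness, and its regret exponent tends to one as $d$ grows.

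**Table 1.** Polynomial-time algorithms under the Bellman optimality equation.

| Algorithm | Regret | Structure |
|---|---|---|
| Wei et al. (2021) | $\tilde O(T^{3/4})$ | Linear transitions |
| Hong and Tewari (2025) | $\tilde O(T^{1/2})$ | Linear transitions |
| Vakili and Olkhovskaya (2024) | $\tilde O(T^{3/4})$ | SE transitions and optimistic closure |
| **CAB-RL** | $\tilde O(T^{1/2+\kappa})$, any $\kappa>0$ | Only $q^\star$ in the SE RKHS |
| **CAB-RL** | $\tilde O(T^{1/2+O(d^2/\nu)})$ | Only $q^\star$ of smoothness $\nu$ |

Several of our tools come from elsewhere. Convexity of one side of the Bellman equation underlies approximate linear programming (de Farias and Van Roy, 2003), where Shariff and Szepesvári (2020) assume a small covering set of states. Trading regret against evidence through a game follows Foster et al. (2021). Learning with infeasible iterates and a separation routine follows Garber (2017). We also use the Prod update (Cesa-Bianchi et al., 2007), barycentric spanners (Awerbuch and Kleinberg, 2008), and an auction-like iteration (Bertsekas, 1988). The volume argument in Theorem 1 adapts the sliding paraboloids of the Alexandrov–Bakelman–Pucci estimate.

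## 2 Problem Formulation

### 2.1 Infinite Horizon Average Reward MDP

The state space is a Borel set $\mathcal S\subseteq[0,1]^d$, and the action set $\mathcal A$ is finite with $|\mathcal A|\ge2$. At step $t$ the learner sees $s_t$ and chooses $a_t$. It receives $r_t\in[0,1]$ with conditional mean $r(s_t,a_t)$ and moves to $s_{t+1}\sim P(\cdot|s_t,a_t)$. Neither $r$ nor $P$ need be known.

**Assumption 1 (Bellman optimality equation).** There are $J^\star\in[0,1]$ and a bounded measurable $q^\star$ such that
$$J^\star+q^\star=r+Pv^\star,\qquad v^\star(s)=\max_a q^\star(s,a).$$

The regret is $\mathcal R(T)=\sum_{t\le T}(J^\star-r_t)$.

### 2.2 Kernel-Based Models and Realizability

For $f$ on $[0,1]^d$, write $\|f\|_{C^\nu}\le B$ if its partial derivatives of order less than $\nu$ are bounded by $B$, and those of order $\lceil\nu\rceil-1$ are Hölder with exponent $\nu-\lceil\nu\rceil+1$ and constant $B$.

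**Assumption 2 (Realizability).** For a known measurable $q_0:\mathcal S\times\mathcal A\to[-1,1]$ and known $\nu,B>0$, we have $q^\star=q_0+f^\star$ with $\|f^\star(\cdot,a)\|_{C^\nu}\le B$ for every $a$.

RKHS balls satisfy this condition. The RKHS of a $C^\infty$ kernel on $\mathbb R^d$ embeds continuously in $C^\nu([0,1]^d)$ for every $\nu$ (Steinwart and Christmann, 2008, Corollary 4.36). By Sobolev embedding, the same holds for a Matérn kernel whose smoothness parameter exceeds $\nu$.

Plain realizability is the case $q_0=0$. The offset lets us include the model of Vakili and Olkhovskaya (2024). There $r$ is known and $Pv^\star$ lies in the RKHS, so we take $q_0=r$ and add the constant $J^\star$ to $q^\star$.

The assumptions do not restrict $P$. Given any $P$ and any smooth $f$ with $|f|\le1/4$, they hold for the reward $r=\frac12+f-P\max_af(\cdot,a)$.

Throughout, $C$ denotes constants that depend only on $d,\nu,B,|\mathcal A|$. They may change from line to line, and the algorithm may use them. Degrees of polynomial bounds depend on the same quantities. Running time counts elementary real operations and evaluations of $q_0$.

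### 2.3 Discretization

Fix an integer window size $w\ge2$ and put $\epsilon=1/w$. Divide $[0,1]^d$ into $N=\lceil Cw^{1/\nu}\rceil^d$ equal cubes, each with local coordinates in $[0,1]^d$. Let $p$ be the number of monomials of degree less than $\nu$, and let $n=Np|\mathcal A|$. Then $w^{d/\nu}\le n\le Cw^{d/\nu}$.

The *rounded state* $y(s)$ records the index $j(y)$ of the cube containing $s$. It also records the local coordinates of $s$ and the vector $q_0(s,\cdot)$, rounded to mesh $\epsilon/C$. Let $\mathcal Y$ be the set of all such records, and let $\mathcal X=\mathcal Y\times\mathcal A$.

A parameter $\theta=(\theta_1,\dots,\theta_N)\in\mathbb R^n$ lists the coefficients of one polynomial for each cube and action. Let $q_\theta(y,a)$ be the recorded offset plus the value of that polynomial at the recorded coordinates. Put $v_\theta(y)=\max_aq_\theta(y,a)$. Both depend on $\theta$ only through $\theta_{j(y)}$.

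Let $\mathcal L$ be a grid of mesh $\epsilon/C$ in $[-B,B]^{p|\mathcal A|}$. By Taylor's theorem, some $\theta^\circ\in\mathcal L^N$ satisfies
$$|q_{\theta^\circ}(y(s),a)-q^\star(s,a)|\le\epsilon\quad\text{for all }s,a.\tag{1}$$
The sets $\mathcal X$ and $\mathcal L$ have size polynomial in $w$, while $\mathcal L^N$ does not. Put $\Theta=[-B-1,B+1]^n$ and $H=8(1+p(B+1))$, so that $|q_\theta|\le H/8$ for $\theta\in\Theta$.

## 3 CAB-RL Algorithm

The algorithm makes a sequence of *attempts*. Each has a window size $w$ and a target gain $J\in[0,1]$. For a transition $o=(x,r,y')\in\mathcal X\times[0,1]\times\mathcal Y$ and a function $U$ on $\mathcal X$, define
$$D_U(o)=J+U(x)-r-\max_aU(y',a).$$
Write $D_\theta$ for $D_{q_\theta}$. It is concave in $\theta$. Let $o_t=(x_t,r_t,y_{t+1})$ be the rounded transition at step $t$.

**The ellipsoid.** We maintain
$$\mathcal E=\Big\{c+\sum_{i=1}^nu_ie_i:\|u\|_2\le2n\Big\},$$
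where $e_1,\dots,e_n$ is a basis. The $2n$ points $c\pm e_i$ form the set $\mathcal P$ of *probes*.

Suppose a half-space does not contain some probe in its interior. Then its intersection with $\mathcal E$ lies in an explicit ellipsoid of volume at most $e^{-1/(20n)}\operatorname{vol}\mathcal E$ (Grötschel et al., 1988, Section 3.3). Passing to that ellipsoid is a *cut*. The period between two cuts is an *epoch*.

**The lift.** Let $a_c(y)$ maximize $q_c(y,\cdot)$, and put
$$\bar D_\theta(o)=J+q_\theta(x)-r-q_\theta(y',a_c(y')).$$
This is affine in $\theta$ and at least $D_\theta$, with equality at $\theta=c$. On the index set $\mathcal I=\{0,\dots,n\}\cup([N]\times\mathcal L)$, define a vector $g(o)$ by
$$g_0=D_c,\qquad g_i=\bar D_{c+e_i}-\bar D_c,\qquad g_{(j,l)}=-\mathbf 1\{j(y')=j\}\big(v_l(y')-q_l(y',a_c(y'))\big).$$
Here $q_l$ and $v_l$ use the coefficients $l$ on cube $j$. Note that $g_{(j,l)}\le0$.

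For $\theta=c+\sum_iu_ie_i\in\mathcal E\cap\mathcal L^N$, let $\psi(\theta)=(1,u,(\mathbf 1\{\theta_j=l\})_{j,l})$. With $R=4n^2$,
$$D_\theta(o)=\langle\psi(\theta),g(o)\rangle,\qquad\|g(o)\|_\infty\le H,\qquad 2+\|u\|_1\le\|\psi(\theta)\|_1\le R.\tag{2}$$

**The moment matrix.** We keep a guess $M$ for $\psi(\theta^\circ)\psi(\theta^\circ)^\top$. Weights $W(i,i',\pm)$, for $i,i'\in\mathcal I$, are set to one at the start of each epoch, and
$$M(i,i')=R^2\,\frac{W(i,i',+)-W(i,i',-)}{\sum W}.$$
For a matrix $G$, the operation UPDATE$(G)$ multiplies $W(i,i',\pm)$ by $1\mp G(i,i')$. Matrix inner products and the norm $\|\cdot\|_\infty$ are entrywise.

**Parameters.** With $K=Cn^{3d+2}$ from Theorem 1 and confidence level $1-\delta$, set
$$\Lambda=32RK,\qquad\eta=\frac1{4\Lambda R^4Hw},\qquad\eta'=\frac1{64R^3(KHw)^2},$$
$$\beta=5+H\sqrt{2\log(32w^6|\mathcal I|/\delta)},\qquad\Gamma_w=Cn^{6d+22}\log^2(w/\delta).$$

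**Planning.** A *certificate* consists of $U:\mathcal X\to[-H,0]$ and bets $\lambda_x\in[-1,1]^{\mathcal I}$, $\alpha_x\in[0,1]^{\mathcal P}$ such that every transition $o=(x,r,y')$ satisfies
$$D_U(o)\le4\epsilon+\Lambda\,\lambda_x^\top Mg(o)-2\sum_{b\in\mathcal P}\alpha_x(b)D_b(o).\tag{3}$$
If the policy that is greedy for $U$ earns less than $J$, then (3) turns the shortfall into evidence against $M$ or against a probe. The routine PLAN of Theorem 2 returns either a certificate or a separating matrix $G$.

**Checks.** Let $\lambda_t,\alpha_t$ be the bets of the current certificate at $x_t$. After each window, we check
$$\sum_{t\in I}\omega_tD_b(o_t)\ge-\beta\sqrt{|I|}\tag{4}$$
for every probe $b$, in two cases:

- (a) $I$ is the last window and $\omega_t=(1\pm\lambda_t(i))/2$, for each $i\in\mathcal I$ and each sign;
- (b) $I$ is the epoch so far and $\omega_t=\alpha_t(b)$.

The left side of (4), with the weights held fixed, is concave in the parameter. If a check fails at $b$, we take a supergradient $h$ there and cut with $\{\theta:\langle h,\theta-b\rangle\ge0\}$.

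**Algorithm 1: ATTEMPT$(J,w)$.** Let $\mathcal E$ be the ball circumscribing $\Theta$. Repeat the following until $w^2$ steps have been played.

1. While a probe lies outside $\Theta$, cut with a violated face of $\Theta$.
2. While PLAN returns a matrix $G$, call UPDATE$(-\eta'G)$. We call this an *offline update*.
3. Using the certificate, play $a_t\in\arg\max_aU(y_t,a)$ for a window $I$ of $w$ steps.
4. If a check fails, cut. Otherwise call UPDATE$\big(\eta\sum_{t\in I}\lambda_tg(o_t)^\top\big)$.

The attempt *aborts* as soon as one of the following occurs:

- its cumulative shortfall $\sum_t(J-r_t)$ exceeds $\Gamma_ww$;
- it makes more than $Cn^2\log w$ cuts, or a failed check has $h=0$;
- one epoch has more than $64R^3(\beta^2+2w)/\eta'$ offline updates.

**Algorithm 2: CAB-RL.** Start with $J=1$ and $w=2$, and call ATTEMPT$(J,w)$ repeatedly. After an abort, replace $J$ by $\max\{J-1/w,0\}$. After a completed attempt, double $w$. If $w+1$ attempts with the same $w$ abort, act arbitrarily from then on.

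**Computational Complexity.** Up to time $T$ we have $w\le2\sqrt T$. The sets $\mathcal X$ and $\mathcal I$ have polynomial size, PLAN takes polynomial time, and the abort rules bound the number of calls. The total time is therefore polynomial in $T$ and $\log(1/\delta)$.

## 4 Regret Bounds for CAB-RL

### 4.1 Certificates for Kernel-Based RL

Fix an ellipsoid whose probes lie in $\Theta$, and a function $U:\mathcal X\to\mathbb R$. A point is an *$\epsilon$-maximizer* of a function if its value is within $\epsilon$ of the maximum. For $\theta\in\mathcal E$, the *contact set* $\mathcal T(\theta)$ consists of all $x$ that are $\epsilon$-maximizers of
$$q_{2\theta-b}-U\qquad\text{for some }b=c+\textstyle\sum_i\gamma_ie_i\text{ with }\|\gamma\|_1\le\frac12.$$

**Theorem 1 (Contact Bound).** For every such $\mathcal E$ and $U$, one can compute in time polynomial in $w$ a measure $m$ on $\mathcal X$ such that
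$$m(\mathcal X)\le K=Cn^{3d+2}\qquad\text{and}\qquad m(\mathcal T(\theta))\ge1\quad\text{for every }\theta\in\mathcal E.$$

For large $\nu$, $K$ is a small power of $w$, although $\mathcal X$ has at least $w^d$ points. The bound does not depend on the regularity of $U$ or the shape of $\mathcal E$.

At a contact point, a positive Bellman error of $U$ forces either a positive error of $\theta$ or a negative error of some probe. This leads to the following alternative.

**Theorem 2 (Certify or Separate).** Suppose the probes lie in $\Theta$. There is a routine PLAN, running in time polynomial in $w$, that returns either a certificate or a matrix $G$ with $\|G\|_\infty\le KHw$ and
$$\langle\psi(\theta)\psi(\theta)^\top-M,\,G\rangle\ge\frac1{32R}\qquad\text{for every }\theta\in\mathcal E\cap\mathcal L^N.$$

Neither theorem involves the MDP. Their proofs are in Sections 6 and 7.

### 4.2 Regret Analysis of CAB-RL

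**Theorem 3.** Let $\delta\in(0,1)$. Under Assumptions 1 and 2, with probability at least $1-\delta$, CAB-RL satisfies
$$\mathcal R(T)\le C\,T^{\frac12+\frac{d(6d+22)}\nu}\log^4(T/\delta)\qquad\text{for all }T\ge2.$$
Its first $T$ steps take time polynomial in $T$ and $\log(1/\delta)$.

The proof is in Section 8. Choosing $\nu\ge d(6d+22)/\kappa$ in the embedding of Section 2.2 gives the result for smooth kernels.

**Corollary 4.** Let $k$ be the SE kernel, or any $C^\infty$ kernel on $\mathbb R^d$. Suppose Assumption 1 holds and each $(q^\star-q_0)(\cdot,a)$ lies in a known ball of the RKHS of $k$. For every $\kappa>0$, a polynomial-time algorithm has regret $O(T^{1/2+\kappa}\log^4(T/\delta))$ with probability at least $1-\delta$.

**Remark 5.** The SE class contains two-armed bandits, so regret $\Omega(\sqrt T)$ is unavoidable. The infimum of achievable exponents is therefore $1/2$, with or without the restriction to polynomial time.

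Assumption 2 also includes smooth contextual bandits, whose minimax exponent is $\frac12+\frac d{4\nu+2d}$ (Hu et al., 2022). For fixed $d$, the excess over $1/2$ in Theorem 3 thus has the correct order $1/\nu$.

## 5 Discussion and Limitations

For smooth kernels, neither an RKHS transition model nor optimistic closure is needed for efficient learning with nearly square-root regret. Three limitations remain.

First, the algorithm is not practical. The degree of its running time grows with $d$, $|\mathcal A|$ and $1/\kappa$, and the constants are large. It also needs a bound on the norm of $q^\star-q_0$.

Second, Theorem 3 is sublinear only when $\nu>2d(6d+22)$. For rougher Matérn kernels it does not replace results that assume regular transitions. We have not optimized this threshold.

Third, for the SE kernel we do not know whether $T^\kappa$ can be reduced to a polylogarithmic factor in polynomial time.

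## 6 Proof of Theorem 1

We use the following lemma, proved in Section 9.

**Lemma 1 (Charts).** Fix $\kappa>0$, and allow $C$ to depend on it. Let $\varphi:[0,1]^d\to[-H,H]^p$ be polynomial of degree less than $\nu$. Let $0<\rho<1/C$ and $\Omega=C\rho^{-\kappa}$. There are at most $\Omega$ smooth maps $\Phi=(\Phi',\Phi''):Q\to\mathbb R^p\times\mathbb R^d$, each with its own cube $Q\subseteq[-1,1]^d$ and numbers $\sigma_1,\dots,\sigma_d>0$, such that:

- (a) every $\varphi(t)$ is within $C\rho$ of the image of some $\Phi'$, and $|\Phi''|\le C\rho$;
- (b) $|\partial_i\Phi|\le\Omega\sigma_i$ and $|\partial_i\partial_j\Phi|\le\Omega\sqrt{\sigma_i\sigma_j}$ on $Q$;
- (c) some $d\times d$ minor of the Jacobian of $\Phi$ has modulus at least $\sigma_1\cdots\sigma_d/\Omega$ on $Q$.

**Local coordinates.** Divide $\mathcal X$ into $N|\mathcal A|\le n$ *pieces*, one for each cube and action. On a piece, each $e_i$ defines a polynomial $\varphi_i$. It is bounded by $H$ because the probes lie in $\Theta$.

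These polynomials span a space of dimension $p$. By exhaustive search, choose $p$ of them whose coefficient vectors have the largest absolute determinant, and collect them in a map $\varphi$. By Cramer's rule, every $\varphi_i$ is a combination of the chosen ones with coefficients in $[-1,1]$.

Let $\theta=c+\sum_iu_ie_i\in\mathcal E$. Draw $\gamma$ uniformly from $[0,\frac1{2n}]^n$ and put $b=c+\sum_i\gamma_ie_i$. On the piece,
$$q_{2\theta-b}(x)-U(x)=q_c(x)-U(x)+\langle\xi,\varphi(t_x)\rangle,\tag{5}$$
where $t_x$ is the local position of $x$ and $\|\xi\|_\infty\le\|2u-\gamma\|_1\le R$. Conditionally on the coordinates of $\gamma$ outside the $p$ chosen ones, $\xi$ is uniform on a cube of side $\frac1{2n}$.

**A linear program.** Divide $[-R,R]^p$ into *blocks* of side $\frac1{2n}$. Divide each block into polynomially many equal *tiles*, so small that (5) stays within $\epsilon/8$ of its value at the centre of the tile.

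For each piece, consider the following program. For every tile, choose a distribution on the $\epsilon/2$-maximizers of (5) within the piece, with $\xi$ at the centre of the tile. Choose also a measure $m'$ that dominates the average of these distributions over each block. Minimize the mass of $m'$.

This is a rational linear program of polynomial size. Solve it, and set $m=2^pm'$ on the piece.

To see that $m(\mathcal T(\theta))\ge1$, draw $\gamma$. In every piece, select a point from the distribution of the tile containing $\xi$. This point is an $\epsilon$-maximizer within its piece. Its law is dominated by $m$, because a cube of side $\frac1{2n}$ is covered by $2^p$ blocks. Now output the point selected in a piece that contains a global maximizer. The output lies in $\mathcal T(\theta)$ and its law is dominated by $m$, which proves the claim.

It remains to show that each program has value at most $Cn^{3d+1}$.

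**A feasible solution.** Apply Lemma 1 with $\rho=\epsilon/(CR)$ and $\kappa=1/((d+2)(2+\nu/d))$. Since $1/\rho\le Cn^{2+\nu/d}$, we have $\Omega^{d+2}\le Cn$. Assign to each $x$ in the piece a chart and a point $z_x\in Q$ with $|\Phi'(z_x)-\varphi(t_x)|\le C\rho$.

Let $\bar\xi=(\xi,\xi')$, where $\xi'$ is independent and uniform on $[0,\frac1{2n}]^d$. Select the maximizer over the piece of
$$q_c(x)-U(x)+\langle\bar\xi,\Phi(z_x)\rangle,$$
breaking ties in a fixed order. This score is within $\epsilon/8$ of (5), so the selected point is an $\epsilon/2$-maximizer for the centre of the tile. Its law, for $\xi$ uniform on the tile, is therefore admissible in the program.

**The volume bound.** Let $\xi$ be uniform on any block, and fix one chart. If two of its points have the same $z_x$, their scores differ by a constant, so at most one is ever selected. We may thus assume that the $z_x$ are distinct.

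Put $F(z)=\langle\bar\xi,\Phi(z)\rangle$, $\Sigma=\operatorname{diag}(\sigma_i)$ and $A=CR\Omega$. By (b), $|\partial_iF|\le A\sigma_i$ and $\nabla^2F\succeq-A\Sigma$. Hence the vector $h_x=\nabla F(z_x)+A\Sigma z_x$ satisfies, for all $z\in Q$,
$$F(z)-F(z_x)\ge\langle h_x,z-z_x\rangle-\tfrac A2\big(z^\top\Sigma z-z_x^\top\Sigma z_x\big).$$

Let $V_x$ be the set of $h\in\prod_i[-2A\sigma_i,2A\sigma_i]$ for which $x$ maximizes, among the points $x'$ of the chart,
$$q_c(x')-U(x')+\langle h,z_{x'}\rangle-\tfrac A2z_{x'}^\top\Sigma z_{x'}.$$
The preceding inequality shows that $h_x\in V_x$ whenever $x$ is selected. The sets $V_x$ do not depend on the block. Any two meet only in a hyperplane, so their volumes sum to at most $(4A)^d\sigma_1\cdots\sigma_d$.

The coordinates of $\bar\xi$ are independent and uniform on intervals of length $\frac1{2n}$. Condition on those outside the rows of the minor in (c). Then $h_x$ has density at most $(2n)^d\Omega/(\sigma_1\cdots\sigma_d)$. For every block, the probability of selecting $x$ is thus at most
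$$m'(x):=\frac{(2n)^d\,\Omega\operatorname{vol}V_x}{\sigma_1\cdots\sigma_d}.$$
Summing over points and charts gives total mass at most $\Omega^2(8nA)^d\le Cn^{3d+1}$. ∎

## 7 Proof of Theorem 2

**The routine.** Start with $U\equiv0$. For each $x$, consider a game in which the minimizer chooses $(\lambda,\alpha)\in[-1,1]^{\mathcal I}\times[0,1]^{\mathcal P}$ and the maximizer chooses a distribution $\pi$ of $(r,y')\in\{0,1\}\times\mathcal Y$. The payoff is
$$\mathbb E_\pi\Big[D_U-\Lambda\lambda^\top Mg+2\sum_b\alpha(b)D_b\Big].$$

The payoffs are polynomially bounded and best responses are explicit. Multiplicative weights therefore finds strategies with duality gap at most $\epsilon$ in polynomial time (Freund and Schapire, 1999). This gives either a bet with payoff at most $4\epsilon$ against every $\pi$, or a $\pi$ with payoff at least $3\epsilon$ against every bet.

If every $x$ yields a bet, return $U$ and these bets. They satisfy (3), since the payoff is affine in $r$. Otherwise, take an $x$ that yields a distribution, store it as $\pi_x$, lower $U(x)$ by $\epsilon$, and repeat. Stop if $\min U<-H$. There are at most $|\mathcal X|(Hw+1)$ rounds.

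Suppose the routine stops in this way. Call $x$ *lowered* if $U(x)<0$. For a lowered $x$, the symbols $D_U$, $D_\theta$ and $g$ now denote expectations under the last stored $\pi_x$. Put $\zeta=\max\{0,\max_{b\in\mathcal P}(-D_b)\}$.

The last lowering of $x$ reduced $D_U$ by at most $\epsilon$, and lowering other points can only increase it. Hence the final $U$ satisfies
$$D_U\ge2\epsilon+2\zeta+\Lambda\|Mg\|_1.\tag{6}$$

**A bounded bet with the correct sign.** Put $s=\epsilon+D_c+2\zeta$. For $1\le i\le n$,
$$g_0\pm g_i=\bar D_{c\pm e_i}\ge D_{c\pm e_i}\ge-\zeta.$$
It follows that $D_c\ge-\zeta$, that $s\ge\epsilon$, and that $|g_i|\le s$ for $0\le i\le n$.

Let $\lambda_x$ be the vector $g/(Rs)$ with its entries clipped to $[-1,1]$. Only the nonpositive entries $g_{(j,l)}$ can be clipped.

Fix $\theta\in\mathcal E\cap\mathcal L^N$ and write $\psi=\psi(\theta)$. If no entry in the support of $\psi$ is clipped, then $\langle\lambda_x,\psi\rangle=D_\theta/(Rs)$. If one is clipped, then (2) gives
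$$D_\theta\le(1+\|u\|_1-R)s<0,\qquad\langle\lambda_x,\psi\rangle\le(1+\|u\|_1)/R-1<0.$$
In both cases,
$$\lambda_x^\top\psi\psi^\top g\ge0,\qquad\text{and it equals }D_\theta^2/(Rs)\text{ when }D_\theta>0.\tag{7}$$

**Contact points.** Let $x\in\mathcal T(\theta)$, with witness $b$. Since $|q_{2\theta-b}|\le3H/8$ and $\min U<-H$, the point $x$ is lowered.

The point $b$ is the midpoint of $c$ and a convex combination of probes. By concavity, $D_b\ge(D_c-\zeta)/2\ge-\zeta$.

Because $x$ is an $\epsilon$-maximizer, every $y'$ satisfies
$$v_{2\theta-b}(y')-\max_aU(y',a)\le q_{2\theta-b}(x)-U(x)+\epsilon.$$
Taking expectations and using concavity again,
$$D_U\le D_{2\theta-b}+\epsilon\le2D_\theta-D_b+\epsilon.$$
Together with (6), this yields
$$2D_\theta\ge D_U-\epsilon-\zeta\ge D_U/2,\qquad2D_\theta\ge\epsilon+2\zeta+(D_c-\zeta)/2\ge s/2.$$
By (7), $\lambda_x^\top\psi\psi^\top g\ge D_U/(16R)$ at every contact point.

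**The separating matrix.** Compute $m$ from Theorem 1 and return
$$G=\sum_{x\text{ lowered}}m(x)\,\frac{\lambda_x\,(\mathbb E_{\pi_x}g)^\top}{\mathbb E_{\pi_x}D_U}.$$
By (6), $\|G\|_\infty\le KHw$ and $\langle M,G\rangle\le K/\Lambda=1/(32R)$. Every term of $\langle\psi\psi^\top,G\rangle$ is nonnegative by (7). The contact points alone contribute at least $m(\mathcal T(\theta))/(16R)\ge1/(16R)$. ∎

## 8 Proof of Theorem 3

**The good event.** The variables
$$\varepsilon_t=J^\star+q^\star(s_t,a_t)-r_t-v^\star(s_{t+1})$$
are martingale differences bounded by $H$.

Index the probes by $(i,\pm)$, so that the weight sequences in the checks are defined throughout an attempt. Extend them by zero after an abort. There are at most $4|\mathcal I|$ sequences, and each $\omega_t\in[0,1]$ is fixed before $(r_t,s_{t+1})$ is seen.

By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta/(4w^2)$,
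$$\Big|\sum_{t\in I}\omega_t\varepsilon_t\Big|\le(\beta-5)\sqrt{|I|}\tag{8}$$
for all these sequences and all intervals $I$ of the attempt. There are at most $w+1$ attempts for each $w=2,4,\dots$. So (8) holds in all attempts with probability at least $1-\delta$, and we work on this event.

**Lemma 2.** An attempt with $|J-J^\star|\le1/w$ does not abort.

*Proof.* **Step 1: there are few cuts.** Let $\mathcal B\subseteq\Theta$ be the cube of half-side $\epsilon/p$ around $\theta^\circ$. By (1), $|D_\theta(o_t)-\varepsilon_t|\le5\epsilon$ for $\theta\in\mathcal B$. Since $|I|\le w^2$, (8) gives
$$\Big|\sum_{t\in I}\omega_tD_\theta(o_t)\Big|\le\beta\sqrt{|I|}\qquad(\theta\in\mathcal B).\tag{9}$$
Adding and subtracting the two sequences in check (a), the same bound holds with $2\beta$ for the weights $1$ and $\lambda_t(i)$.

If a check fails at $b$, then (9) and concavity give $\langle h,\theta-b\rangle>0$ on $\mathcal B$. Thus $h\ne0$, and every cut preserves $\mathcal B$. Comparing volumes, there are at most $Cn^2\log w$ cuts.

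**Step 2: the weight inequality.** Fix an epoch. Write $\psi=\psi(\theta^\circ)$ and $M^\circ=\psi\psi^\top$. For a matrix $G$, let $|G|_\circ$ be the largest modulus of an entry whose two indices lie in the support of $\psi$.

Let $G_k$ be the argument of the $k$th update, and let $M_k$ be the matrix just before it. Our step sizes ensure $\|G_k\|_\infty\le1/2$. Using $\log(1-a)\le-a$,
$$\log\sum W\le\log(2|\mathcal I|^2)-R^{-2}\sum_k\langle M_k,G_k\rangle.$$
Using $\log(1-a)\ge-a-a^2$ for $|a|\le1/2$,
$$\log W(i,i',\pm)\ge\mp\sum_kG_k(i,i')-\sum_kG_k(i,i')^2.$$
By (2), $M^\circ/R^2$ is a convex combination of signed unit matrices on the support of $M^\circ$. Average the second inequality with these coefficients. Since $\log(2|\mathcal I|^2)\le\beta^2$, at every point of the epoch,
$$\sum_k\Big(\langle M_k-M^\circ,G_k\rangle-R^2|G_k|_\circ^2\Big)\le R^2\beta^2.\tag{10}$$

By Theorem 2, an offline update contributes at least
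$$\frac{\eta'}{32R}-R^2(\eta'KHw)^2=\frac{\eta'}{64R}$$
to the left side. There are at most $w$ other updates, each contributing at least $-2R^2$. So the limit on offline updates is never exceeded. Moreover, (10) remains true when the offline terms are dropped.

**Step 3: the quadratic terms.** For an interval $I$, define
$$S_I=\sum_{t\in I}(J-r_t),\qquad\Delta_I=\sum_{t\in I}\big(v_{\theta^\circ}(y_t)-q_{\theta^\circ}(x_t)\big)\in[0,H|I|].$$
Telescoping $\sum_{t\in I}D_{\theta^\circ}(o_t)$ and using (9) and $H\le\beta$, we get
$$|S_I-\Delta_I|\le3\beta\sqrt{|I|}.\tag{11}$$

Let $I$ be a window that passes all checks. In this step, sums over $t$ run over $I$. Put $F_I=\sum_tg_0(o_t)+4\beta\sqrt w$.

For either sequence $\omega_t=(1\pm\lambda_t(i))/2$ and $1\le i'\le n$, check (a) and $\bar D\ge D$ give
$$\sum_t\omega_t(g_0\pm g_{i'})(o_t)\ge-\beta\sqrt w.$$
Hence $F_I\ge2\beta\sqrt w$, and
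$$\Big|\sum_t\omega_tg_{i'}(o_t)\Big|\le\sum_t\omega_tg_0(o_t)+2\beta\sqrt w\qquad(0\le i'\le n).$$
Adding these bounds for the two sequences shows that both $|\sum_tg_{i'}(o_t)|$ and $|\sum_t\lambda_t(i)g_{i'}(o_t)|$ are at most $F_I$.

The remaining coordinates of $g$ are nonpositive. Therefore, by (2) and (9),
$$\sum_j\sum_t|g_{(j,\theta_j^\circ)}(o_t)|=\sum_t(\bar D_{\theta^\circ}-D_{\theta^\circ})(o_t)\le(1+\|u\|_1)F_I+2\beta\sqrt w\le RF_I.$$
So the update after this window satisfies $|G_k|_\circ\le\eta RF_I$.

Since $q_c(x_t)\le v_c(y_t)$, telescoping gives $\sum_tg_0(o_t)\le S_I+H$. By (11), $F_I\le\Delta_I+8\beta\sqrt w$.

Now take any initial sequence of windows of the epoch that all pass their checks, and let $S$ be their total shortfall. There are at most $w$ of them. Applying (11) to their union,
$$\sum_IF_I^2\le2Hw(S+3\beta w)+128\beta^2w^2\le2HwS+134\beta^2w^2.\tag{12}$$

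**Step 4: the shortfall.** Actions are greedy for $U$, so $\sum_{t\in I}D_U(o_t)\ge S_I-H$ in each window. Sum (3) over the windows and apply check (b):
$$S\le(H+4)w+4n\beta w+\frac\Lambda\eta\sum_k\langle M_k,G_k\rangle,$$
where $k$ runs over the updates made after these windows. By (2) and (9),
$$\sum_k\langle M^\circ,G_k\rangle=\eta\sum_{i\in\mathcal I}\psi_i\sum_t\lambda_t(i)D_{\theta^\circ}(o_t)\le2\eta R\beta w.$$
Combining this with (10) and (12),
$$S\le(H+4)w+4n\beta w+2\Lambda R\beta w+\frac{\Lambda R^2\beta^2}\eta+\Lambda\eta R^4\big(2HwS+134\beta^2w^2\big).$$
The coefficient of $S$ on the right is $1/2$. Hence $S\le C\Lambda^2R^6\beta^2w$.

An unfinished window, or one that fails a check, adds at most $w$. There are at most $Cn^2\log w$ epochs. Also $\Lambda\le Cn^{3d+4}$ and $\beta^2\le C\log(w/\delta)$. So the shortfall of the attempt never exceeds $\Gamma_ww$, provided the constant in $\Gamma_w$ is large enough. ∎

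**Summing over attempts.** Initially $J\ge J^\star$. While this holds, Lemma 2 shows that an abort implies $J>J^\star+1/w$. Hence $J\ge J^\star$ throughout, and no value of $w$ sees $w+1$ aborts. By the abort rule, the regret of any attempt is at most $\Gamma_ww+1$ at all times.

In a completed attempt, (8) and $q^\star\le v^\star$ give
$$\sum_t(J^\star-r_t)\ge\sum_t\varepsilon_t-H\ge-3\beta w.$$
Its shortfall is at most $\Gamma_ww$, so $w^2(J-J^\star)\le\Gamma_ww+3\beta w\le2\Gamma_ww$. Consequently, at most $4\Gamma_w$ attempts with window size $2w$ abort. At most two abort with window size $2$.

Only window sizes $w\le2\sqrt T$ occur by time $T$, and $\Gamma_w$ increases with $w$. Therefore
$$\mathcal R(T)\le\sum_{w\in\{2,4,\dots\},\ w\le2\sqrt T}(4\Gamma_w+1)(\Gamma_ww+1)\le C\sqrt T\,\big(T^{\frac d{2\nu}}\big)^{12d+44}\log^4(T/\delta).$$
The running time was bounded in Section 3. ∎

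## 9 Charts for Polynomial Maps

We prove Lemma 1 using the following result (see Burguet, 2008).

**Yomdin–Gromov Lemma.** Let $P$ be a polynomial on $\mathbb R^d$, and let $r\ge1$. The set $\{t\in[0,1]^d:P(t)\le0\}$ is a finite union of images of continuous maps $[0,1]^d\to[0,1]^d$ that are $C^r$ on the open cube, with all derivatives of order at most $r$ bounded by one. The number of maps is bounded in terms of $d$, $r$ and $\deg P$ only.

Let $\tau=\rho^{\kappa'}$, where $\kappa'\in(0,1)$ will depend only on $\kappa$ and $d$. Put $\ell=\lfloor d^2/\kappa'\rfloor+1$ and $r=\lceil d\ell/\kappa'\rceil$. All polynomial maps below have degree at most $\nu r^\ell$.

For such a map $\chi$, let $\hat\chi(t)=(\chi(t),\rho t)$. Let $\mu_i(t)$ be the Euclidean norm of the vector of $i\times i$ minors of the Jacobian $D\hat\chi(t)$. By Cauchy–Binet, $\mu_i^2$ is the $i$th elementary symmetric function of the eigenvalues of $D\chi^\top D\chi+\rho^2I$. In particular,
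$$\bar\mu_i:=\max_{[0,1]^d}\mu_i\ge\rho^i.$$
Norms on polynomials of bounded degree are equivalent. So these minors and their gradients are at most $C\bar\mu_i$ on the complex $1$-neighbourhood of the cube.

Call $t\in[0,1]^d$ *regular* for $\chi$ if $\mu_i(t)>\tau\bar\mu_i$ for all $1\le i\le d$.

**Step 1: reduction to regular points.** We build a tree of polynomial maps with root $\varphi$. At a node $\chi$, apply the Yomdin–Gromov lemma to each set $E_i=\{t\in[0,1]^d:\mu_i(t)\le\tau\bar\mu_i\}$. Divide the domain of each resulting map into cubes of side $1/\lceil\rho^{-1/r}\rceil$. On each cube, replace the map by its Taylor polynomial of degree less than $r$, and rescale the cube to $[0,1]^d$.

This gives at most $C\rho^{-d/r}$ polynomial maps $\phi$, with $\|D\phi\|\le1$ for small $\rho$. The images of those coming from $E_i$ lie within $C\rho$ of $E_i$, and together they come within $C\rho$ of each of its points. The children of $\chi$ are the maps $\chi\circ\phi$.

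Multiplication by $D\phi$ does not increase singular values. For small $\rho$, passing to a child from $E_i$ therefore multiplies $\bar\mu_i$ by at most $\tau+C\rho\le2\tau$, and every other $\bar\mu_j$ by at most $2$. A node at depth $\ell$ would satisfy
$$\rho^{d^2}\le\prod_i\bar\mu_i\le C(2^d\tau)^\ell,$$
which is false for small $\rho$ because $\kappa'\ell>d^2$. So the tree has depth less than $\ell$ and at most $C/\tau$ nodes.

Every node has $\bar\mu_1\le C$, so it is $C$-Lipschitz near the cube. Following a point down the tree shows that each $\varphi(t)$ is within $C\rho$ of $\chi(t_0)$ for some node $\chi$ and some regular point $t_0$ of $\chi$.

**Step 2: a chart at a regular point.** Write $a\lesssim b$ for $a\le C\tau^{-c}b$, where $c$ depends **only on $d$**.

Apply Gaussian elimination with complete pivoting to $D\hat\chi(t_0)$, which has rank $d$. For this step, order the components and variables so that the pivots are on the diagonal. Let $\sigma_i$ be the moduli of the pivots. Let $\det_i(t)$ be the leading $i\times i$ minor of $D\hat\chi(t)$, with $\det_0=1$.

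Complete pivoting gives $\sigma_{i+1}\le2\sigma_i$, and the triangular factors have entries bounded by one. By Cauchy–Binet,
$$\tau\bar\mu_i<\mu_i(t_0)\le C\sigma_1\cdots\sigma_i=C|{\det}_i(t_0)|.$$
Hence, on a complex polydisc of radius $\tau/C$ around $t_0$, we have $|\det_i|\ge\sigma_1\cdots\sigma_i/2$, and every $i\times i$ minor has modulus $\lesssim\sigma_1\cdots\sigma_i$.

On this polydisc, let $X_i=\partial_i+\sum_{j<i}a_{ij}\partial_j$ be the vector field that annihilates $\hat\chi_1,\dots,\hat\chi_{i-1}$. By Cramer's rule, each $a_{ij}$ is, up to sign, a minor of order $i-1$ divided by $\det_{i-1}$. Each nonzero component of $X_i\hat\chi$ is a minor of order $i$ divided by $\det_{i-1}$. Thus
$$|X_i|\lesssim1,\qquad|X_i\hat\chi|\lesssim\sigma_i.$$

Define $\Psi(z)$ by starting at $t_0$ and flowing along $X_1$ for time $z_1$, then along $X_2$ for time $z_2$, and so on. The map $\Psi$ is holomorphic on a polydisc of radius $\tau^2/C$ and is real for real $z$. By Cauchy's estimates, its first and second derivatives are $\lesssim1$ on the polydisc of half that radius. Put $\Phi=\hat\chi\circ\Psi$.

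For $j<i$, the function $\hat\chi_j\circ\Psi$ does not depend on $z_i$, because the flows of $X_{j+1},\dots,X_d$ preserve $\hat\chi_j$. So $\partial_i\Psi$ is a combination of $X_i,\dots,X_d$. Its coefficients are $\lesssim1$, since the matrix of the fields is unitriangular with entries $\lesssim1$. It follows that $|\partial_i\Phi|\lesssim\sigma_i$. Cauchy's estimates, on a smaller polydisc, then give $|\partial_i\partial_j\Phi|\lesssim\min(\sigma_i,\sigma_j)$.

The matrix $D\Psi(0)$ is unitriangular. So $\det D\Psi\ge1/2$ on a real cube $Q$ around zero of side $\gtrsim1$. On $Q$, the leading $d\times d$ minor of $D\Phi$ has modulus at least $\sigma_1\cdots\sigma_d/4$. By the inverse function theorem and the derivative bounds, $\Psi(Q)$ contains a ball of radius $\gtrsim1$ around $t_0$.

**Step 3: counting.** At each node, take a maximal set of regular points separated by that radius. It has $\lesssim1$ elements, and their charts cover all regular points of the node. With $\Phi'=\chi\circ\Psi$ and $\Phi''=\rho\Psi$, Step 1 gives (a).

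The total number of charts and the factors in (b) and (c) are at most $C\tau^{-c}$, where $c$ depends only on $d$. Choosing $\kappa'\le\kappa/c$ completes the proof. ∎
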